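# Containment of Transitive Closure in Nested Monadic and Guarded Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bourhis, Krötzsch, and Rudolph showed that containment of Datalog in monadically defined queries (MQs) and guarded queries (GQs) becomes exponentially harder with each level of nesting. Their lower bounds use constants, a growing signature, and left-hand queries that generate encodings of machine runs.

We show that the problem stays nonelementary without any of these. We fix the left-hand query to be the transitive closure of one binary relation $E$, and let the right-hand query use only $E$ and no constants. In this setting we determine the complexity for every fixed nesting depth. For MQs and GQs of depth $k$, containment is co-$k$NExpTime-complete. For their linear versions, it is complete for the $\Pi_2$ level of $j$-fold exponential time at depth $2j+1$, and $j$ExpSpace-complete at depth $2j+2$. Linear recursion thus halves the height of the tower but does not remove it. The lower bounds extend to every fixed one-way regular path query with an infinite language on the left.

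## 1 Introduction

Query containment asks whether the answers of one query are always among those of another. It is undecidable for Datalog [17], and much work has gone into fragments that keep recursion and still admit a containment test. The largest of these pay for their expressiveness with a tower of exponentials.

One may hope that this cost arises only when both queries are complicated. In the known reductions for these fragments, the left-hand query produces databases that spell out candidate computations, and the right-hand query searches them for errors. We therefore consider the simplest recursive left-hand query, the transitive closure $\mathsf{TC}$ of a binary relation. Its canonical databases are unlabelled paths, so a counterexample to containment is just a number.

**Nested flag & check queries.** Rudolph and Krötzsch introduced MQs and their nested versions [16]. Bourhis, Krötzsch, and Rudolph added the guarded and linear variants, and proved that containment of Datalog in $\mathsf{MQ}^k$ or $\mathsf{GQ}^k$ is $(k+2)$ExpTime-complete [2, 3]. With linear Datalog on the left, it is $(k+1)$ExpSpace-complete, whether or not the right-hand side is linear. They raised the question of how much of this complexity is due to constants. Related fixpoint logics with parameters are studied in [1]. If transitive closure is nested without parameters, containment is 2ExpSpace-complete [15].

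**Logics on unlabelled words.** Towers of exponentials are classically built from nested counters written into the input [19]. Without labels, a formula has to generate the counters itself. Grohe and Schweikardt showed that monadic second-order logic is nonelementarily more succinct than first-order logic on pure linear orders [11]. Closest to our nonlinear case is work of Zolotov, who used binary counters to prove a nonelementary lower bound for the first-order theory of successor with nested least fixpoints [22]. He also showed that this theory is decidable with a unary transitive closure operator [21].

**Pebble automata and unary automata.** Nested linear queries resemble two-way automata with nested pebbles [6]. On labelled words, every pebble can add an exponential [10]. On unary words, information is usually encoded by divisibility, as in the coNP-hardness of universality for nondeterministic automata [20] and in the simulation of logarithmic space by two-way automata [12]. Geffert and Ištoňová used one pebble to measure a product of small primes [7]. This is essentially the first step of our linear construction.

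A linear monadic program follows a single position, so it cannot write counters along a path. We are not aware of an earlier complexity classification by nesting depth on unlabelled paths, for either kind of recursion. Our contributions, all for constant-free queries, are as follows.

- Containment of $\mathsf{TC}$ in nested linear monadic queries over one binary relation is nonelementary. The main tool is a lemma that simulates an exponentially larger program on a scaled-down path.
- For linear queries of depth $1,2,3,4,\dots$, the problem is complete for $\Pi_2^p$, PSpace, $\Pi_2$-ExpTime, ExpSpace, and so on. A pumping argument shows why each exponential takes two levels.
- For nonlinear queries of depth $k$, the problem is co-$k$NExpTime-complete.
- At depth $k$, the least counterexample is in the worst case $(k+1)$-fold exponential for nonlinear queries and $\lceil k/2\rceil$-fold exponential for linear ones.
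- A fixed one-way regular path query has an elementary containment problem in nested linear MQs if and only if its language is finite.

In short, no restriction of the left-hand side that still admits reachability can make the upper bounds of [2] elementary.

## 2 Preliminaries

**Programs and queries.** We use the languages of [2]. Except in Section 8, the only EDB predicate is the binary predicate $E$, and the signature has no constants.

A *program* of arity $m$ is a set of Datalog rules that may use special constants $\lambda_1,\dots,\lambda_m$, called *flags*, and a nullary predicate $\mathsf{hit}$. It holds for a tuple if $\mathsf{hit}$ is derivable when the flags denote that tuple. Such a program is *flat*, or of depth 1. A program of depth $k+1$ may also use programs of depth at most $k$ as body atoms. These *subqueries* have their own flags and IDB predicates. A *query* is a program with some arguments existentially quantified.

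A program is

- *monadic* if its IDB predicates other than $\mathsf{hit}$ are unary;
- *guarded* if the head variables of each rule occur together in an EDB atom of its body;
- *linear* if each body has at most one IDB atom, where subqueries do not count.

These conditions apply at all levels. The monadic and guarded queries of depth at most $k$ form $\mathsf{MQ}^k$ and $\mathsf{GQ}^k$. Their linear fragments are $\mathsf{LinMQ}^k$ and $\mathsf{LinGQ}^k$, and a superscript $+$ allows any depth. The disjunction of two programs is the union of their rules, with IDB predicates other than $\mathsf{hit}$ renamed apart. This preserves depth and linearity.

**Paths and counterexamples.** For $N\ge1$, the path $P_N$ has elements $0,\dots,N$ and facts $E(i,i+1)$. Our queries are preserved under homomorphisms. Hence $\mathsf{TC}$ is contained in a binary query $Q$ if and only if $P_N\models Q(0,N)$ for all $N\ge 1$. A number $N$ for which this fails is a *counterexample*.

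Every element of $P_N$ occurs in an $E$-fact, so monadic rules can be given guards without changing their meaning on paths. Our lower bounds for monadic queries therefore hold for guarded queries too.

**Complexity classes.** Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. A quantity is *$k$-fold exponential* if it is at most $\exp_k(p(n))$ for a polynomial $p$. The classes $k$ExpSpace and $k$NExpTime are as usual. The class $\Pi_2$-$k$ExpTime is defined by machines that run in $k$-fold exponential time and make universal choices followed by existential ones. Thus 0ExpSpace is PSpace, and $\Pi_2$-0ExpTime is $\Pi_2^p$. Hardness refers to polynomial-time reductions. The nesting depth is fixed unless stated otherwise.

## 3 Deciding Containment with Automata

In this section and the next, every program gets two extra flags that denote $0$ and $N$. A *placement* is a tuple over some $P_N$ whose first two components are $0$ and $N$. Each program then defines a set of placements, which we call its *relation*. The *word* of a placement has length $N+1$, and its letter at position $i$ lists the components equal to $i$. We treat $\mathsf{hit}$ as a unary fact $\mathsf{hit}(0)$. Proofs omitted from the main text are in the appendix.

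**Lemma 1.** *On paths, every $\mathsf{MQ}^k$ or $\mathsf{GQ}^k$ query $Q$ is equivalent to a query of the same depth in the following normal form, where $n$ is polynomial in the size of $Q$.*

- *There are at most $n$ distinct programs. They are monadic and may use equality atoms.*
- *Each has at most $n$ IDB predicates and $2^n$ rules.*
- *Each rule has fewer than $n$ atoms. Its variables and the flags of its program number fewer than $n$ in total.*

*The normal form is computable in exponential time. If $Q$ is linear, it is computable in polynomial time, derivations begin with a given fact $\mathsf{start}(0)$, and each program has at most $n$ rules, all of the form $U(x)\wedge\varphi\to V(y)$ with no IDB atom in $\varphi$.*

The general construction in [2] gives automata of $(k+1)$-fold exponential size. On unlabelled paths we can save an exponential at the innermost level.

**Proposition 2.** *For a program of depth $k$ in normal form, a nondeterministic finite automaton (NFA) for the words of its relation can be computed in $k$-fold exponential time.*

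Restrict this NFA so that the answer variables are at $0$ and $N$, and then identify all letters. The result is a unary NFA, say with $s$ states, that accepts length $N+1$ exactly if $P_N\models Q(0,N)$. By the subset construction, the least counterexample, if there is one, is at most $2^s+1$. We can guess it in binary and verify it by repeated squaring of the transition matrix, as in [20].

**Theorem 3.** *Containment of $\mathsf{TC}$ in $\mathsf{MQ}^k$ and $\mathsf{GQ}^k$ queries is in co-$k$NExpTime. If there is a counterexample, the least one is $(k+1)$-fold exponential.*

## 4 Deciding Containment in Linear Queries

For linear programs we track two quantities separately, a threshold and a period.

**Definition 1.** A *gap* of a placement is a pair $a<b$ of consecutive values among its components. Its length is $b-a$. To *stretch* it by $d$ is to add $d$ to all components that are at least $b$, including $N$.

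A relation is *$(T,L)$-stretchable* if it is closed under stretching gaps of length at least $T$ by $L$. It is *$(T,L)$-periodic* if both it and its complement are $(T,L)$-stretchable.

Both properties persist when $T$ is increased or $L$ is replaced by a multiple. The atoms $E(x,y)$ and $x=y$ are $(2,1)$-periodic.

In the next three lemmas, $\mathbb P$ is a linear program in normal form whose non-IDB atoms define $(T,L)$-periodic relations. The *step relation* of a rule $U(x)\wedge\varphi\to V(y)$ contains the placements of the flags, $x$, and $y$ that satisfy $\varphi$ for some values of the other variables.

**Lemma 4.** *The step relations of $\mathbb P$ are $(nT,L)$-stretchable and $(n(T+L),L)$-periodic.*

The first of these thresholds does not involve $L$. A step of length at least $nT$ inside a gap can therefore be lengthened, and only shorter steps can be used for counting. This limits the growth of the period, by a variant of the $n\to n+n!$ method of [18].

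**Lemma 5.** *The relation of $\mathbb P$ is $\bigl(3nT+n^2TL,\ (n^2T)!\,L\bigr)$-stretchable.*

To treat the complement we use two-way automata. Let $S=n(T+L)$. The *profile* of a placement records, for every two components, their difference modulo $L$ and their difference truncated to $[-S,S]$. Membership in an $(S,L)$-periodic relation depends only on the profile.

**Lemma 6.** *For each profile $\pi$ of the flags, there is a two-way NFA $\mathcal A_\pi$ with $\mathrm{poly}(n,T,L)$ states that agrees with $\mathbb P$ on all placements of profile $\pi$. Moreover, the relation of $\mathbb P$ is $\bigl(T',(n^2T)!\,L\bigr)$-periodic for some $T'\le\mathrm{poly}(n,T,L)$.*

Linear programs of depth $k$ are thus $(T_k,L_k)$-periodic, where
$$T_0=2,\qquad L_0=1,\qquad T_{k+1}=\mathrm{poly}(n,T_k,L_k),\qquad L_{k+1}=(n^2T_k)!\,L_k .$$
By induction, $T_k$ is $\lfloor k/2\rfloor$-fold exponential and $L_k$ is $\lceil k/2\rceil$-fold exponential. One level turns a threshold into an exponentially larger period, and another is needed to turn that period into a threshold.

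**Theorem 7.** *Let $j\ge0$. Containment of $\mathsf{TC}$ in $\mathsf{LinMQ}^k$ and $\mathsf{LinGQ}^k$ queries is in $\Pi_2$-$j$ExpTime for $k=2j+1$, and in $j$ExpSpace for $k=2j+2$. If there is a counterexample, the least one is $\lceil k/2\rceil$-fold exponential.*

*Proof.* As in Lemma 4, the set of pairs $(0,N)$ that satisfy the query is $(nT_k,L_k)$-stretchable. So if $N\ge nT_k+L_k$ is a counterexample, then $N-L_k$ is one too. It suffices to consider $N<nT_k+L_k$. In both cases such an $N$ has $j$-fold exponentially many bits.

Let $k=2j+2$. We evaluate a linear program on $P_N$ by guessing one rule instance at a time and checking its subqueries recursively. This takes nondeterministic space $\mathrm{poly}(n)\log N$. By Savitch's theorem, all candidates $N$ can be tried in $j$ExpSpace.

Let $k=2j+1$. We choose $N$ universally and the quantified flags existentially, all in binary. We then build $\mathcal A_\pi$ for the outermost program, with $T=T_{2j}$ and $L=L_{2j}$. Its transitions are found by evaluating each step relation on one representative of each relevant profile, which lies on a path of length $M=\mathrm{poly}(n,T,L)$.

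For $j\ge1$, bottom-up evaluation does this in time $M^{\mathrm{poly}(n)}$, which is $j$-fold exponential. For $j=0$ the step relations are conjunctive queries. These can be evaluated on a path in polynomial time, since one position determines the match of a connected component.

It remains to run $\mathcal A_\pi$ on a word whose gap lengths are given in binary. The behaviour of a two-way NFA on a factor is the relation between the states and sides at which it can enter and leave the factor. Behaviours compose in polynomial time, so repeated squaring completes the test. ∎

## 5 Simulating Large Programs

We turn to lower bounds. From now on, $w$ is the input of a reduction and $n=|w|$, which we may assume to be sufficiently large. Let
$$t_i=\exp_i(n),\qquad b_i=t_i^2 .$$
Since $\log b_{i+1}=2t_i$, any object described by $O(\log b_{i+1})$ bits fits into $b_i-1$ bits. All programs have a flag $o$ for position $0$. It is bound to the first answer variable and passed to every subquery, and we omit it from argument lists.

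**Definition 2.** A *ruler* with $b$ bits and block length $H$ is a map $\mathrm{lab}\colon\mathbb N\to\{0,1\}^b$ that takes every value on each *block* $[qH,(q+1)H)$. Its relations are

- $\mathsf{Same}(x,y)$, which holds if $\lfloor y/H\rfloor=\lfloor x/H\rfloor$;
- $\mathsf{Next}(x,y)$, which holds if $\lfloor y/H\rfloor=\lfloor x/H\rfloor+1$;
- for each relation $R$ decidable in logarithmic space, the *test* $[R](x_1,\dots,x_m)$, which holds if $(w,\mathrm{lab}(x_1),\dots,\mathrm{lab}(x_m))\in R$.

The ruler may depend on $w$. It is *available at depth $d$* if, for each fixed one of these relations, we can compute from $w$ in polynomial time a monadic program of depth at most $d$ that defines it on all $P_N$ with $N\ge H$.

The labels are functions of the position and are not stored in the database.

**Definition 3.** A *uniform family* consists of flat monadic programs $\Pi_{w,B}$, for $B\ge|w|$, that a logspace transducer prints on input $(w,1^B)$. The numbers of flags and of atoms per rule must be bounded by a constant, and IDB predicates must have names of $O(\log B)$ bits.

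A program $\mathbb P$ *simulates $\Pi$ at scale $H$* if, for all $N\ge H$ and all $x_1,\dots,x_m\le N$,
$$P_N\models\mathbb P(x_1,\dots,x_m)\iff P_{\lfloor N/H\rfloor}\models\Pi(\lfloor x_1/H\rfloor,\dots,\lfloor x_m/H\rfloor).$$

**Lemma 8.** *Fix $i$ and a uniform family. Suppose that a ruler with $b_i$ bits and block length $H$ is available at depth $d$. Then we can compute from $w$ in polynomial time a monadic program of depth $d+1$ that simulates $\Pi_{w,b_{i+1}}$ at scale $H$. It is linear if the family and the programs for the ruler are linear.*

In the simulation, a block stands for one position of the shorter path, and the labels within the block name the IDB predicates of $\Pi_{w,b_{i+1}}$. The rules of this large program are never listed. They are recognised by tests, in the spirit of succinct reductions [13].

To obtain the next ruler, we have to define its blocks. Suppose that $\mathsf{Cut}(x,y)$ holds for the edges that join two blocks, and $\mathsf{NoCut}(x,y)$ for the other edges. Consider the rules
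$$
\begin{aligned}
&\to V(\lambda_1)\\
V(x)\wedge E(x,y)\wedge\mathsf{NoCut}(x,y)&\to V(y)\\
V(y)\wedge E(x,y)\wedge\mathsf{NoCut}(x,y)&\to V(x)\\
V(x)\wedge E(x,y)\wedge\mathsf{Cut}(x,y)&\to V'(y)\\
V'(x)\wedge E(x,y)\wedge\mathsf{NoCut}(x,y)&\to V'(y).
\end{aligned}\tag{1}
$$
Adding $V(\lambda_2)\to\mathsf{hit}$ defines $\mathsf{Same}$. Adding $V'(\lambda_2)\to\mathsf{hit}$ instead defines $\mathsf{Next}$.

## 6 Hardness for Monadic Queries

Nonlinear rules can store a bit string at a position, with two predicates for each bit, one per value. They can copy the string along an edge or from a flag to $o$. They can also evaluate a Boolean circuit on it, with two predicates for each gate and one rule for each row of the gate's truth table.

Given a string $c$ at $o$ and a circuit $F$, a flat program can therefore store the iterate $F^x(c)$ at every position $x$. We call this a *sweep*. By induction on $x$, exactly one value is derived for each bit. A fixed number of sweeps with logspace-uniform circuits of size polynomial in $B$ gives a uniform family.

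In this section, let
$$H_0=1,\qquad H_{i+1}=2^{b_i}H_i,\qquad \mathrm{lab}_i(x)=\lfloor x/H_i\rfloor\bmod 2^{b_i}.$$
Then $\mathrm{lab}_i$ is a ruler with $b_i$ bits and block length $H_{i+1}$.

**Lemma 9.** *For fixed $i\ge 0$, the following monadic programs of depth $i+1$ can be computed from $w$ in polynomial time:*

*(a) for each uniform family, a simulation of $\Pi_{w,b_i}$ at scale $H_i$;*

*(b) a program $\mathsf{Short}_{i+1}$ that holds for $(0,N)$ in $P_N$ exactly if $N<H_{i+1}$.*

*Proof.* One sweep stores $x\bmod 2^B$ at each position $x$. To perform a test on these values, copy them from the flags to $o$ and evaluate a circuit. Another circuit marks each position $y$ as having value zero or nonzero, and these IDB atoms serve as $\mathsf{Cut}$ and $\mathsf{NoCut}$ in (1). So all relations of the ruler $x\mapsto x\bmod 2^B$ are defined by uniform families.

Claim (a) holds for $i=0$, since $H_0=1$ and $b_0=n^2$. Suppose that it holds for $i$. Applied to the families just described, it defines the relations of $\mathrm{lab}_i$ at depth $i+1$, correctly for all $N\ge H_i$. Lemma 8 then gives (a) for $i+1$.

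For (b), let $\mathsf{Short}_0$ be the empty program. Let $\mathsf{Short}_{i+1}$ be the disjunction of $\mathsf{Short}_i$ and the program $\mathsf{Same}$ of $\mathrm{lab}_i$. If $N<H_i$, the first disjunct holds for $(0,N)$. Otherwise the first fails, and the second holds exactly if $N<H_{i+1}$. ∎

Let $p_1<p_2<\cdots$ be the primes. We use the encoding of truth assignments from [20].

**Theorem 10.** *For $k\ge1$, containment of $\mathsf{TC}$ in $\mathsf{MQ}^k$ queries is hard for co-$k$NExpTime. There are $\mathsf{MQ}^k$ queries of size polynomial in $n$ that have a counterexample, but none below $\exp_{k+1}(n)$.*

*Proof.* Let $t=t_{k-1}$ and $B=b_{k-1}=t^2$. After polynomial padding, a language in $k$NExpTime is accepted in nondeterministic time $2^t$. The Cook–Levin construction gives a 3-CNF $\varphi_w$ that is satisfiable exactly if $w$ is accepted. It has $2^{O(t)}$ clauses and variables $X_1,X_2,\dots$, and its $r$th clause is computable from $w$ and $r$ in space $O(t)$. Numbers $r$ that are out of range denote the first clause.

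A number $N'$ encodes the assignment in which $X_a$ is true if and only if $p_a$ divides $N'$. We define a uniform family $\Pi(e,y)$ with three sweeps.

1. The first computes $r=y\bmod 2^B$.
2. The second runs a Turing machine, one step per edge, repeating its final configuration. From $w$ and $r$, the machine computes the signs of the literals in clause $r$ and the primes of their variables. It needs work space $O(t)$, and hence time $2^{O(t)}\le 2^B$. The result is read at $e$.
3. The third counts modulo these three primes, and the counters are read at $e$.

The program derives $\mathsf{hit}$ if the counters show that the clause is false. So for $N'\ge 2^B$, we have $P_{N'}\models\exists y.\Pi(N',y)$ exactly if the assignment encoded by $N'$ falsifies $\varphi_w$.

Let $\mathbb P$ simulate $\Pi$ at scale $H_{k-1}$, and let
$$Q(0,N)=\mathsf{Short}_k(0,N)\vee\exists y.\mathbb P(N,y).$$
By Lemma 9, $Q$ is in $\mathsf{MQ}^k$. A number $N$ is a counterexample exactly if $N'=\lfloor N/H_{k-1}\rfloor$ is at least $2^B$ and encodes a model of $\varphi_w$. By the Chinese remainder theorem, every assignment is encoded by arbitrarily large numbers. Hence containment holds if and only if $\varphi_w$ is unsatisfiable.

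For the second claim, use the formula $X_1\wedge\dots\wedge X_{t_k}$. Every counterexample is then at least $p_1\cdots p_{t_k}\ge 2^{t_k}$. ∎

## 7 Hardness for Linear Queries

Sweeps are not linear. We replace binary counters by labels whose bits can be recomputed one at a time. Let $\mathrm{div}_B(x)\in\{0,1\}^B$ have its $r$th bit equal to 1 if and only if $p_r$ divides $x$. By the Chinese remainder theorem, this is a ruler with block length $p_1\cdots p_B$. Its value is $1^B$ exactly at the first position of each block.

In this section, let
$$H_0=1,\qquad H_{i+1}=p_1\cdots p_{b_i}\cdot H_i,\qquad \mathrm{lab}_i(x)=\mathrm{div}_{b_i}(\lfloor x/H_i\rfloor).$$
Again $\mathrm{lab}_i$ is a ruler with $b_i$ bits and block length $H_{i+1}$.

**Lemma 11.** *For fixed $i\ge 0$, the following linear monadic programs can be computed from $w$ in polynomial time:*

*(a) each test of $\mathrm{lab}_i$, at depth $2i+1$, correct for all $N\ge H_i$;*

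*(b) $\mathsf{Same}$ and $\mathsf{Next}$ of $\mathrm{lab}_i$, at depth $2i+2$, correct for all $N\ge H_i$;*

*(c) a program $\mathsf{Short}_{i+1}$ of depth $2i+2$ that holds for $(0,N)$ in $P_N$ exactly if $N<H_{i+1}$.*

*Proof.* We first show that each test $[R]$ of $\mathrm{div}_B$ is defined by a linear uniform family. A deterministic logspace machine for $R$ has polynomially many configurations on inputs $(w,u_1,\dots,u_m)$ with $|u_l|=B$. We use a predicate $C_c$ for each configuration $c$. The fact $C_c(o)$ is given for the initial configuration, and it implies $\mathsf{hit}$ if $c$ is accepting.

If $c$ reads a symbol outside the strings $u_l$, its successor $c'$ is known, and we add $C_c(o)\to C_{c'}(o)$. If $c$ reads bit $r$ of $u_l$, we add the following rules for $0\le e<p_r$:
$$
\begin{aligned}
C_c(o)&\to W_{c,0}(o)\\
W_{c,e}(x)\wedge E(x,y)&\to W_{c,\,(e+1)\bmod p_r}(y)\\
W_{c,e}(\lambda_l)&\to C_{c_e}(o).
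\end{aligned}
$$
Here $c_e$ is the successor of $c$ on reading 1 if $e=0$, and on reading 0 otherwise. The program follows the run of the machine for $u_l=\mathrm{div}_B(\lambda_l)$. The family is uniform because $p_B=O(B^2)$.

Taking $B=b_0$ gives (a) for $i=0$. Suppose that (a) holds for $i$. An edge $(x,y)$ joins two blocks of $\mathrm{lab}_i$ exactly if $\mathrm{lab}_i(x)\ne1^{b_i}$ and $\mathrm{lab}_i(y)=1^{b_i}$. This condition and its negation are tests. With these tests as subqueries, the rules (1) are linear, which gives (b).

Claim (c) follows as in Lemma 9. Finally, $\mathrm{lab}_i$ is now available at depth $2i+2$, so Lemma 8, applied to the families above, gives (a) for $i+1$. ∎

**Theorem 12.** *Let $j\ge0$. Containment of $\mathsf{TC}$ in $\mathsf{LinMQ}^k$ queries is hard for $\Pi_2$-$j$ExpTime if $k=2j+1$, and hard for $j$ExpSpace if $k=2j+2$. There are $\mathsf{LinMQ}^{2j+1}$ queries of size polynomial in $n$ that have a counterexample, but none below $\exp_{j+1}(n)$.*

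*Proof.* Let $t=t_j$ and $B=b_j=t^2$. All tests refer to $\mathrm{lab}_j$.

*Even depth.* After padding, a language in $j$ExpSpace is decided by a deterministic machine in space $t$. Encode its configurations by strings of $B$ bits. Being the initial configuration for $w$, being accepting, and being a successor are decidable in logarithmic space. Let $Q$ be the disjunction of $\mathsf{Short}_{j+1}$ and the program
$$
\begin{aligned}
[\mathrm{Initial}](x)&\to U(x)\\
U(x)\wedge[\mathrm{Successor}](x,y)&\to U(y)\\
U(x)\wedge[\mathrm{Accepting}](x)&\to\mathsf{hit}.
\end{aligned}
$$
This query has depth $2j+2$, and it holds on all paths with $N<H_{j+1}$. On the other paths every label occurs, so it holds there exactly if the machine accepts $w$.

*Odd depth.* After padding, a language $A$ in $\Pi_2$-$j$ExpTime has the form
$$w\in A\iff\forall u\in\{0,1\}^t\ \exists v\in\{0,1\}^t\colon (w,u,v)\in R .$$
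We may take $R$ to be decidable in logarithmic space, by letting $v$ include the run of the machine.

We will read $u$ from the label of $N$, and $v$ from the label of a quantified position. The path must be long enough to offer every $v$, but $\mathsf{Short}_{j+1}$ is one level too deep. We therefore use the remaining bits of the label to force a long path.

Let $R'(w,s,s')$ hold if one of the last $B-t$ bits of $s$ is 0, or if $R$ holds for $w$ and the first $t$ bits of $s$ and of $s'$. The query
$$Q(0,N)=\mathsf{Short}_j(0,N)\vee\exists z.[R'](N,z)$$
has depth $2j+1$.

Suppose that $w\in A$. If $N<H_j$, the first disjunct holds. Otherwise let $N'=\lfloor N/H_j\rfloor\ge1$. If one of the last $B-t$ bits of $\mathrm{div}_B(N')$ is 0, the second disjunct holds. If not, $N'$ is a positive multiple of $p_{t+1}\cdots p_B$. Since $B\ge2t$, this gives $N'\ge p_1\cdots p_t$. Hence every $v\in\{0,1\}^t$ begins the label of some $z\le N$, and the second disjunct holds again.

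Suppose that $w\notin A$, and let $u$ have no suitable $v$. Choose $N'\ge1$ with $\mathrm{div}_B(N')=u1^{B-t}$. Then $H_jN'$ is a counterexample.

*Long counterexamples.* Take the disjunction of $\mathsf{Short}_j$ and the test $\mathrm{lab}_j(N)\ne1^B$. Its least counterexample is $H_{j+1}\ge2^B\ge\exp_{j+1}(n)$. ∎

By the space hierarchy theorem, containment of $\mathsf{TC}$ in $\mathsf{LinMQ}^+$ queries is not elementary.

The bounds on counterexamples also separate linear from nonlinear recursion without any complexity assumption. Take the polynomial-size $\mathsf{MQ}^k$ queries from the second claim of Theorem 10. By Theorem 7, a $\mathsf{LinMQ}^{2k}$ or $\mathsf{LinGQ}^{2k}$ query of size $m$ with the same counterexamples satisfies $\exp_k(\mathrm{poly}(m))\ge\exp_{k+1}(n)$. Hence $m\ge2^{\Omega(n)}$, even though twice the depth is allowed.

## 8 Regular Path Queries

Let $K$ be a regular language over a finite set of binary predicates. The one-way regular path query $K[x,y]$ asks for a directed walk from $x$ to $y$ whose label is in $K$. It can be written in $\mathsf{LinMQ}^1$, with one IDB predicate for each state of an automaton for $K$.

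**Theorem 13.** *Fix $K$. If $K$ is infinite, the hardness results of Theorems 10 and 12 hold with $K$ in place of $\mathsf{TC}$, for constant-free queries over the predicates of $K$. In particular, containment of $K$ in $\mathsf{LinMQ}^+$ is then nonelementary. If $K$ is finite, containment of $K$ in constant-free $\mathsf{MQ}^+$ and $\mathsf{GQ}^+$ queries is in PSpace.*

*Proof.* Containment holds if and only if the right-hand query holds for the endpoints of each path labelled by a word of $K$. For finite $K$, this amounts to a fixed number of query evaluations, which are in PSpace [2].

An infinite $K$ contains $uv^*u'$ for some words $u,v,u'$ with $v$ nonempty. Replacing $v$ by a power, we may assume that $|v|>|uu'|$. Given a query $Q$ over $E$, obtain $Q_v$ by replacing each $E$-atom with a path labelled $v$. Let $Q'[x,y]$ be the disjunction of the path query for $K\setminus uv^+u'$ and
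$$\exists x',y'.\ u(x,x')\wedge Q_v(x',y')\wedge u'(y',y).$$
The paths $u$ and $u'$ can be placed in the outermost rules for $\mathsf{hit}$, so depth and linearity are preserved.

Only the words $uv^Nu'$ with $N\ge1$ can refute containment in $Q'$. The path for such a word has length below $(N+1)|v|$. Its $v$-labelled subpaths, viewed as edges, thus form disjoint paths with at most $N$ edges each. The one from $x'$ to $y'$ is a copy of $P_N$, and the others map into it homomorphically. So $Q'$ holds on this word exactly if $P_N\models Q(0,N)$. ∎

## 9 Conclusions

We have classified the containment of transitive closure in the nested query languages of [2]. Table 1 collects the results.

| Right-hand side | Containment of $\mathsf{TC}$ | Least counterexample (worst case) | Lower bound | Upper bound |
|---|---|---|---|---|
| $\mathsf{LinMQ}^{2j+1}$, $\mathsf{LinGQ}^{2j+1}$ | $\Pi_2$-$j$ExpTime-complete | $(j+1)$-fold exponential | Th. 12 | Th. 7 |
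| $\mathsf{LinMQ}^{2j+2}$, $\mathsf{LinGQ}^{2j+2}$ | $j$ExpSpace-complete | $(j+1)$-fold exponential | Th. 12 | Th. 7 |
| $\mathsf{MQ}^k$, $\mathsf{GQ}^k$ | co-$k$NExpTime-complete | $(k+1)$-fold exponential | Th. 10 | Th. 3 |
| Any of these, unbounded depth | Nonelementary | Nonelementary | Th. 12 | |

*Table 1: Results for constant-free queries over one binary relation, with $j\ge0$ and $k\ge1$.*

Nesting of programs with flags is enough to produce a tower, even when the database carries no information beyond its length. Guarded rules have the same complexity as monadic ones, as in [2]. Linearity of the right-hand side, which changes none of the tight bounds in [2], here halves the height of the tower.

Bourhis, Krötzsch, and Rudolph conjectured that omitting constants saves one exponential for (linear) monadic Datalog. We do not settle this conjecture, but Theorem 10 limits the possible saving. Containment of linear monadic Datalog in $\mathsf{MQ}^k$ is $(k+1)$ExpSpace-complete with constants, and it remains co-$k$NExpTime-hard without them.

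Our matching upper bounds concern $\mathsf{TC}$ only. It would be interesting to know for which other fixed left-hand queries linear recursion needs two levels per exponential.

## Appendix A: Word Automata

We use two known results. Alternating automata accept by finite run trees.

**Theorem 14** ([5, Theorem A.2]; see [9] for words). *A two-way alternating automaton can be converted in exponential time into an equivalent NFA.*

**Theorem 15** ([8]; see also [14, Theorem 5.1]). *For every unary two-way NFA with $s$ states, there is one with at most $2s+2$ states that agrees with it on all words longer than $5s^2$, and that reverses its head and makes nondeterministic choices only at the endmarkers.*

The second automaton crosses its input deterministically and in one direction. Hence, on lengths above $5s^2$, acceptance has period $(2s+2)!$.

## Appendix B: Proofs

### Proofs for Section 3

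**Proof of Lemma 1.** Split the rules so that each has one head atom. For a guarded program, consider a rule with head $\alpha$ and guard $E(s,t)$. If $\alpha$ has no variables, add the guard $E(0,x)$ with $x$ fresh. On a path, the value of $s$ determines that of $t$, and hence the derived instance of $\alpha$. So we replace the head by $V_\alpha(s)$, where $V_\alpha$ is a new unary predicate for this rule. Rules for $\mathsf{hit}$ keep their head.

Each IDB body atom $U(t_1,\dots,t_r)$ is then replaced, in all possible ways, by
$$V_\alpha(s')\wedge E(s',t')\wedge t_1=a_1'\wedge\dots\wedge t_r=a_r' .$$
Here $\alpha=U(a_1,\dots,a_r)$ ranges over the heads with predicate $U$, its guard is $E(s,t)$, and primes denote fresh copies of variables. The two programs have corresponding derivations.

The new rules have polynomial length. There are at most exponentially many, and polynomially many if each body has at most one IDB atom. Subqueries are shared between copies of a rule.

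In the linear case, add $\mathsf{start}(0)$ to bodies without IDB atoms, and use equalities to make the arguments of IDB atoms distinct variables. ∎

**Proof of Proposition 2.** We use induction on $k$.

*Flat programs.* Split each rule body into components, where two terms are connected if they share an $E$-atom or an equality. Replace each component that does not contain the head's argument by a new nullary predicate, and add a rule that derives this predicate from the component. Every rule instance now spans at most $n$ consecutive positions. There are at most $n2^n$ nullary predicates.

Evaluate the program in rounds $0,1,\dots$. A round first closes the unary facts under the rules, using the nullary facts of earlier rounds. It then adds all nullary facts that follow. The *rank* of a fact is the round in which it appears, or $\infty$. Finite ranks are at most $n2^n$.

The *value* of a rule instance is the maximum of 0, the ranks of its unary premises, and the ranks plus one of its nullary premises. The instance *supports* its head if its value is finite and equal to the head's rank. The true ranks satisfy two conditions:

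1. No instance has a value below the rank of its head.
2. Every fact of finite rank has a supporting instance, and these can be chosen so that the dependencies between unary facts are acyclic.

No other assignment of ranks satisfies both. Condition 1 implies that assigned ranks are at most the true ones, by induction along the evaluation. Condition 2 implies the converse, by induction on the assigned rank. Within one rank, we treat the unary facts in dependency order and then the nullary facts.

For each prefix of the path, consider the set of nullary facts that have a supporting instance inside that prefix. These sets form a chain. The *schedule* of a placement consists of this chain, without repetitions, and the ranks of the nullary facts.

For each schedule $\sigma$ that occurs, we build an NFA $\mathcal B_\sigma$. It guesses ranks and supporting instances for the unary facts, and remembers them on the last $2n$ positions. It checks Conditions 1 and 2 within this window. To check acyclicity, it stores the reachability relation of the dependencies seen so far, restricted to the window. It also stores an index into the chain of $\sigma$, and checks that the supported nullary facts grow exactly along this chain. Finally, it checks that the word encodes a placement and that $\mathsf{hit}(0)$ has finite rank.

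Thus $\mathcal B_\sigma$ accepts exactly the placements that have schedule $\sigma$ and satisfy the program. It has at most $s=2^{\mathrm{poly}(n)}$ states, where $s$ does not depend on $\sigma$.

If $\mathcal B_\sigma$ accepts a word, it accepts one of length at most $s$. Since paths are unlabelled, there are at most $s^{n+1}$ placements of such length. We compute their schedules in exponential time and take the union of the corresponding automata.

*Nested programs.* This step follows the constructions in [2, 4]. Suppose that the subqueries have NFAs of $k$-fold exponential size, where $k\ge1$. For each rule $\rho$, a product construction gives an NFA $\mathcal N_\rho$ of $k$-fold exponential size. It reads words in which each variable of $\rho$ is also marked exactly once, and it checks the non-IDB atoms of $\rho$.

A two-way alternating automaton verifies a fact $U(x)$ with its head at $x$. It chooses a rule $\rho$ with head predicate $U$, and a transition of $\mathcal N_\rho$ at $x$ that places the head's argument there. It then sends one process left and one right to complete an accepting run of $\mathcal N_\rho$, guessing the marks of variables on the way. Wherever the argument of an IDB body atom is placed, it starts a further process to verify that atom.

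Finite accepting run trees correspond to derivations. We start with $\mathsf{hit}(0)$ and apply Theorem 14, which gives an NFA of $(k+1)$-fold exponential size. ∎

### Proofs for Section 4

**Proof of Lemma 4.** Consider a placement of the flags and all variables of a rule. Each of its gaps lies within a gap of the placement seen by any one atom. So the conjunction of the non-IDB atoms is $(T,L)$-periodic.

The variables that are projected away split a gap of the remaining placement into at most $n$ parts. If the gap has length at least $nT$, some part has length at least $T$ and can be stretched by $L$. If the gap has length at least $n(T+L)$, some part has length at least $T+L$ and can also be shortened by $L$. These two observations give the two claims. ∎

**Proof of Lemma 5.** Let $D=nT$, $K=nD$, and $m=K!$. Take a placement with a derivation from $\mathsf{start}(0)$ to $\mathsf{hit}(0)$, and a gap $(a,b)$ of length at least $3D+KL$. We stretch this gap by $mL$ and construct a derivation for the new placement.

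Call an old position $x$ *left* if $x<a+D$, *right* if $x>b-D$, and *inner* otherwise. A *shift* is a number $i\in\{0,\dots,m\}$, and it sends $x$ to $x+iL$. Every shift is *admissible* for inner positions. Only $0$ is admissible for left positions, and only $m$ for right positions.

Step relations are $(D,L)$-stretchable by Lemma 4. An old step from $x$ to $y$ therefore yields new steps in two ways.

(i) *If $i$ is admissible for both $x$ and $y$, there is a new step from $x+iL$ to $y+iL$.* In the placement extended by $x$ and $y$, stretch the gap that begins at $a$ by $iL$, and the gap that ends at $b$ by $(m-i)L$. If $i>0$, neither position is left, so the first gap has length at least $D$. If $i<m$, neither is right, so the second gap has length at least $D$. If both inequalities hold, the positions are inner and the two gaps are distinct.

(ii) *If $x<y$ and $[x,y]\cap[a,b]$ has length at least $D$, there is a new step from $x$ to $y+mL$.* This intersection is a gap of the extended placement, and we stretch it by $mL$. Call such a step *long*.

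Cut the derivation at every fact whose position is not inner. We transform each piece so that its two ends receive their unique admissible shifts. The new pieces then fit together, and the first and last facts stay at $0$.

If both ends of a piece are left, or both are right, apply (i) with one shift throughout. Now consider a piece that goes from left to right. If it has a long step, use shift $0$ before that step, (ii) for the step, and shift $m$ afterwards.

Suppose that it has no long step. For $h=0,\dots,K$, let $c_h=a+D+hL$, so that $c_h\le b-2D$. Consider the first fact of the piece whose position is at least $c_h$. This position lies in $[c_h,c_h+D)$, since otherwise the step leading to it would be long. In particular, it is inner.

There are at most $nD=K$ possibilities for the predicate of this fact and its offset from $c_h$. So two values $h<h'$ give the same pair. With $d=h'-h$, the piece therefore contains a segment from some fact $U(y)$ to $U(y+dL)$, all of whose positions are inner.

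Since $1\le d\le K$, the number $d$ divides $m$. Follow the piece with shift $0$ up to $U(y+dL)$. Then repeat the segment with shifts $d,2d,\dots,m$, which reaches $U(y+dL+mL)$. Follow the rest of the piece with shift $m$. All these steps exist by (i).

Pieces from right to left are the mirror image, with shift $i$ exchanged for $m-i$. ∎

**Proof of Lemma 6.** The automaton $\mathcal A_\pi$ follows a derivation. To take a step from $U(x)$, it chooses a rule and a direction, and moves a position $h$ away from $x$, one cell at a time. It may end the step with $y=h$ if the profile of the flags, $x$, and $h$ belongs to the step relation. By Lemma 4, the profile determines this.

The state records this extended profile. With $\pi$ fixed, there are only $\mathrm{poly}(n,T,L)$ possibilities. Indeed, a new component is described by its place in the order and by its truncated distances and residues relative to its two neighbours.

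The extended profile can be maintained when $h$ moves. Residues and the truncated distance from $x$ are updated in the state. The order is updated from the letter read. The truncated distances to the nearest flags are found by looking at most $S$ cells to each side, and $\pi$ determines the distances to the other flags. At the end of a step, $h$ becomes the new $x$. Initially $x=h=0$. This proves the first claim.

For the second claim, fix a placement with a gap of length $g\ge S$. Stretching this gap by multiples of $L$ leaves the profile $\pi$ unchanged. Turn $\mathcal A_\pi$ into a unary two-way NFA that reads the $g-1$ empty letters inside the gap, by replacing its computations on the two fixed outer parts with transitions at the endmarkers. Let $s=\mathrm{poly}(n,T,L)$ bound the number of states, and put
$$T'=\max\{S,\ 3nT+n^2TL,\ 5s^2+2\},\qquad L'=(n^2T)!\,L .$$

Let $g\ge T'$. If the placement satisfies $\mathbb P$, then so does its stretch by $L'$, by Lemma 5. Conversely, suppose that the stretch by $L'$ satisfies $\mathbb P$. By Lemma 5, so does the stretch by $(2s+2)!\,L'$. By the periodicity that follows from Theorem 15, so does the original placement. ∎

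### Proofs for Section 5

**Proof of Lemma 8.** Write $B=b_{i+1}=4^{t_i}$ and $\Pi=\Pi_{w,B}$. The *shape* of a rule is obtained by erasing the names of its unary IDB predicates. Up to renaming variables, there are only a constant number of shapes. A rule is given by a shape and a tuple of names.

*Step 1: making rules recognisable by tests.* By uniformity, a deterministic machine $M$ decides in space $O(t_i)$ whether a candidate rule belongs to $\Pi$. It has $w$ on its input tape, and it starts with the candidate and the binary representation of $B$ on its work tape. We let it keep the candidate throughout. Its configurations, including the input head position, have $O(t_i)$ bits.

Add a fact $\mathsf{start}(o)$, and put this atom into every body that has no IDB atom. Introduce a new predicate $C_c$ for each configuration $c$ of $M$. Replace the rules of $\Pi$ by the following:

- $U(x)\to C_c(x)$, if $c$ is the initial configuration for a candidate whose first IDB body atom has predicate $U$;
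- $C_c(x)\to C_{c'}(x)$, if $c'$ is the successor of $c$;
- the candidate stored in $c$, with its first IDB body predicate replaced by $C_c$, if $c$ is accepting.

The new program derives the same facts over the old predicates. It is linear if $\Pi$ is, since we then admit only linear candidates.

All predicate names have $O(t_i)$ bits, so we can encode them by strings of exactly $b_i-1$ bits. For each shape, whether a tuple of such strings gives a rule of the new program is decidable in space logarithmic in the length of $w$ and the strings. One only has to compare substrings, check one machine step, or check the format of an initial configuration. For the last check, $B$ is a 1 followed by $2\sqrt{b_i}$ zeros, and $b_i$ is known from the length of the strings.

From now on, $\Pi$ denotes this new program, and $U_s$ is its predicate with name $s$.

*Step 2: representing facts by positions.* Let $N\ge H$ and $N'=\lfloor N/H\rfloor$. A position $z$ with $\mathrm{lab}(z)=es$, where $e$ is one bit, *represents* the fact $U_s(\lfloor z/H\rfloor+e)$.

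The bit $e$ is needed because the last block of $P_N$ may be incomplete. With it, every fact $U_s(q)$ with $q\le N'$ has a representative in $P_N$. For $q=0$, use block $0$ and $e=0$. For $q\ge1$, use block $q-1$ and $e=1$. In both cases the block is complete.

The simulating program has one unary IDB predicate $U$. It has one rule for each shape and each choice of bits $e_1,\dots,e_r$ for the $r$ unary IDB atoms of the shape, including the head. This rule is obtained from the shape as follows.

- Every atom $E(x,y)$ becomes $\mathsf{Next}(x,y)$.
- The $l$th unary IDB atom, say with argument $x$, becomes $U(z_l)$ for a fresh variable $z_l$. We add $\mathsf{Same}(z_l,x)$ to the body if $e_l=0$, and $\mathsf{Next}(z_l,x)$ if $e_l=1$.
- We add a test on $z_1,\dots,z_r$. It says that their labels are $e_1s_1,\dots,e_rs_r$ for names $s_1,\dots,s_r$ that turn the shape into a rule of $\Pi$.

Flags and the head $\mathsf{hit}$ are left unchanged.

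Applying $x\mapsto\lfloor x/H\rfloor$ to the old terms turns any instance of such a rule into an instance of a rule of $\Pi$ on $P_{N'}$, whose IDB facts are those represented by the $z_l$. Conversely, take a rule instance of $\Pi$ on $P_{N'}$ and any representatives of its IDB facts. These lift to an instance of a new rule, where a variable with value $q$ is placed at $qH$.

By induction on derivations, $U(z)$ is derivable exactly if $z$ represents a fact derivable in $\Pi$, and the two programs agree on $\mathsf{hit}$. The new program has a constant number of rules and subqueries, so it is computable in polynomial time. Its depth is at most $d+1$. Each rule has as many IDB body atoms as its shape, so linearity is preserved. ∎
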